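# The Per-Round Oracle Complexity of Online Omniprediction and Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle efficient omnipredictor of Garg, Jung, Reingold and Roth keeps one copy of an online regression oracle for each of polynomially many forecast values, and consults all of them in every round. We ask how many oracle calls a single forecast really requires.

For omniprediction with respect to all convex Lipschitz losses over $T$ rounds, the answer is $\Theta(\log\log T)$. Given a regression oracle with logarithmic regret for the benchmark class itself, we obtain the optimal rate $\tilde O(T^{-1/2})$ with $O(\log\log T)$ calls per round. Conversely, every black-box forecaster that makes $o(\log\log T)$ calls per round has average regret at least $T^{-o(1)}$.

For multicalibration, swap multicalibration and swap omniprediction, the number of calls needed for a polynomial rate is $\Theta(\log T)$. Obtaining omniprediction through multicalibration is therefore exponentially more expensive in this measure than obtaining it directly. Both lower bounds hold for randomized forecasters with unlimited computation and unlimited copies of the oracle, on data fixed in advance.

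## 1 Introduction

**Omniprediction.** An online omnipredictor observes contexts $x_t$ and publishes forecasts $\hat p_t$ of binary outcomes $y_t$. A learner with any convex Lipschitz loss should be able to best respond to these forecasts and do nearly as well as the best model for that loss in a class $\mathcal F$ [GKR+22, GJRR24].

**Multicalibration.** The standard sufficient condition is multicalibration [HKRR18]: on each level set of the forecast, the residuals $y_t-\hat p_t$ should be uncorrelated with every $f\in\mathcal F$. Garg et al. [GJRR24] obtain it by giving each level set its own copy of an online squared loss regression oracle for $\mathcal F$.

**The Cost of One Forecast.** Garg et al. observe that their algorithm updates only one copy per round. To produce a forecast, however, it asks every copy for a prediction, and for linear functions it has $T^{1/4}$ copies. If the oracle is a large model, each request is an evaluation of that model. How many are necessary? And is the answer the same for omniprediction as for multicalibration?

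### 1.1 Our Results and Techniques

Let $r$ be the cumulative regret of the oracle. For linear functions in dimension $d$, one can take $r=O(d\log T)$. A forecaster is *black-box* if it accesses $\mathcal F$ only through the oracle and assumes only the regret guarantee of each copy.

**Omniprediction with Very Few Calls.**

**Theorem 1.1** (Informal, see Theorem 4.1). *There is a black-box forecaster that makes $O(\log\log T)$ oracle calls per round and has omniprediction regret $\tilde O(\sqrt{(1+r)/T})$ against any adaptive adversary.*

Binary search over level sets already reduces the number of calls to $O(\log T)$. To go further, we make a preliminary forecast $p$ and then a final forecast $q$. The usual analysis bounds a convex loss by its tangent at the action taken. With two forecasts, we may use any slope between the two corresponding tangents. This freedom lets a few copies of the oracle serve a whole interval of values of $q$, whose length grows with its distance from $p$. The search for $q$ then ranges over only $O(\log T)$ intervals.

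**Lower Bounds and a Separation.**

**Theorem 1.2** (Informal, see Theorem 5.1). *A black-box forecaster that makes $Q$ calls per round can be forced to have omniprediction regret $2^{-2^{O(Q)}}-O(1/T)$, by an oracle with regret $O(Q+\log T)$.*

**Theorem 1.3** (Informal, see Corollary 3.1 and Theorem 5.2). *For multicalibration, swap multicalibration and swap omniprediction, the corresponding lower bound is $2^{-O(Q)}-O(1/T)$. When $r$ is polylogarithmic, $O(\log T)$ calls per round give error $\tilde O(T^{-1/3})$.*

Both lower bounds place the data at the leaves of a binary tree. At each call, the oracle finds the subtree on which the forecaster's feedback is less correlated with $\mathcal F$. It cancels that correlation using decoy examples that imitate the other subtree. After $Q$ calls, one leaf of a tree of depth $Q$ is still unresolved.

For multicalibration the leaves are level sets, and polynomially many in $1/\varepsilon$ fit at accuracy $\varepsilon$. For omniprediction the leaves must have very different odds of a positive label, and only polylogarithmically many fit.

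The copies of the oracle in these lower bounds share state. The black-box definition permits this, and our upper bounds tolerate it.

### 1.2 Additional Related Work

Garg et al. [GJRR24] obtain the omniprediction rate $\tilde O(T^{-1/8})$ for linear functions, and ask for $T^{-1/2}$. Luo, Senapati and Sharan [LSS25] improve the rate to $\tilde O(T^{-1/3})$. Hu et al. [HLSS25] obtain $L_1$-swap multicalibration at that rate for general classes, using order $T^{1/3}$ copies of an online learner. Collina et al. [CLNR26] show that $T^{-1/3}$ is optimal for multicalibration. They also bound the number of oracle copies in a different reduction, from multicalibration to marginal calibration.

Okoroafor, Kleinberg and Kim [OKK25] reach $\tilde O(T^{-1/2})$ for omniprediction with a single online learner. For convex losses, that learner must compete with ReLUs of functions in $\mathcal F$. The reduction of Farina and Perdomo [FP26] also uses one learner, for a class of tests that depend on both the context and the forecast. Our lower bounds show that no constant number of calls to a regression oracle for $\mathcal F$ can replace these stronger oracles.

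In the batch setting, Casacuberta et al. separate omniprediction from multigroup fairness notions [CGK+26a], and give reductions to a multiaccuracy oracle with $\mathrm{poly}(1/\varepsilon)$ calls [CGK+26b]. Our question is analogous to that of the optimal number of weak learners in online boosting [BKL15].

Section 3 combines known ideas: defensive forecasting [VTS05], randomization between adjacent forecasts [Fos99, GJN+22], binary search for a sign change [ABH11], and the use of oracle predictions as tests [OKK25, HLSS25]. Lemma 4.1 is a nonsmooth form of the convexity condition of Reid and Williamson [RW10].

## 2 Preliminaries

### 2.1 Setting

Fix a horizon $T\ge 64$. Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$ that contains the constant $1$ and is closed under $f\mapsto 1-f$. In round $t$, an adversary chooses $(x_t,y_t)\in\mathcal X\times\{0,1\}$ based on the past. The forecaster sees $x_t$, draws $\hat p_t\in[0,1]$, and then sees $y_t$. Write $S(p)=\{t:\hat p_t=p\}$.

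### 2.2 Omniprediction and Multicalibration

Let $\mathcal L$ be the set of losses $\ell(y,a)$ that are convex and 1-Lipschitz in $a\in[0,1]$. Let $k^\ell(p)$ be any fixed minimizer of $(1-p)\ell(0,\cdot)+p\,\ell(1,\cdot)$. The omniprediction regret and the $L_1$-multicalibration error are

$$\mathcal O=\sup_{\ell\in\mathcal L,\,f\in\mathcal F}\frac1T\sum_p\sum_{t\in S(p)}\big[\ell(y_t,k^\ell(p))-\ell(y_t,f(x_t))\big],\qquad 
\overline K_1=\sup_{f\in\mathcal F}\frac1T\sum_p\Big|\sum_{t\in S(p)}f(x_t)(y_t-p)\Big|.$$

The swap versions $s\mathcal O$ and $\overline{sK}_1$ move the supremum inside the sum over $p$. The following is a version of known equivalences [GKR23, GJRR24]. All proofs omitted from the main text are in Appendix A.

**Lemma 2.1.** $\overline K_1\le\overline{sK}_1\le s\mathcal O\le4\,\overline{sK}_1$.

### 2.3 Regression Oracles

**Definition 2.1.** An *oracle with regret $r$* offers an unlimited supply of *copies*. In round $t$, a *call* to a copy returns its prediction $h_t\in[-1,1]$ on $x_t$. At the end of the round, the forecaster either discards the call or gives that copy a label $z_t\in[-1,1]$. For each copy, summing over the rounds in which it was labelled,

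$$\sum_t(h_t-z_t)^2\le\sum_t(\eta f(x_t)+\kappa-z_t)^2+r\qquad\text{for all }f\in\mathcal F,\ \eta,\kappa\in[-1,1].$$

A *$Q$-call forecaster* is not told $\mathcal F$, and calls at most $Q$ copies in each round. It may choose them adaptively and at random.

Any deterministic online regression algorithm for these affine images of $\mathcal F$ gives such an oracle. Unlike [GJRR24], we allow real labels. The algorithm that they use for linear functions accepts real labels, and has $r=O(d\log T)$ for bounded contexts and parameters [AW01].

## 3 Forecasting by Binary Search

This section gives the subroutine used in both upper bounds. Fix a finite grid $\mathcal P\subset[0,1]$ such that consecutive points of $\mathcal P\cup\{0,1\}$ are at most $1/T$ apart.

A *test* $w$ specifies a weight function $w_t:\mathcal P\to[-1,1]$ before the subroutine draws its forecast $p_t$. Its residual is $z_{t,w}=w_t(p_t)(y_t-p_t)$. It is *active* if $w_t(p_t)\neq0$, and $n_w$ is the number of rounds in which it is active.

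There are two kinds of tests. An *oracle test* has one bettor, whose stake $h$ is the prediction of its own copy of the oracle. A *plain test* has a bettor for each fixed stake $h=\pm2^{-i}$, $0\le i\le\lceil\log_2T\rceil$. Every bettor starts with wealth $W=1$.

> **Algorithm 1.** In round $t$, let $\Gamma(p)=\sum_{\text{bettors}}W h\,w_t(p)$. Call copies only when they are needed to evaluate $\Gamma$.
>
> 1. If $\Gamma(\min\mathcal P)\le0$, output $\min\mathcal P$. Otherwise, if $\Gamma(\max\mathcal P)>0$, output $\max\mathcal P$.
> 2. Otherwise, find adjacent $p<p'$ with $\Gamma(p)>0\ge\Gamma(p')$. Draw $p_t\in\{p,p'\}$ so that $\mathbb E\,\Gamma(p_t)=0$.
> 3. After seeing $y_t$, multiply the wealth of each bettor of an active test by $1+hz_{t,w}/2$. Give the copy of each active oracle test the label $z_{t,w}$, and discard the other calls.

**Lemma 3.1.** *Suppose there are $N$ bettors, and let $\Lambda=4\ln(2N/\delta)$. With probability at least $1-\delta$,*

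$$\Big|\sum_tz_{t,w}\Big|\le2\sqrt{\Lambda n_w}\quad\text{and}\quad\Big|\sum_tz_{t,w}f(x_t)\Big|\le\sqrt{(r+\Lambda)n_w}$$

*hold, respectively, for every plain test and for every oracle test and $f\in\mathcal F$.*

*Suppose also that in each round $\mathcal P$ splits into $B$ intervals so that, apart from $J$ exceptional tests, at most five oracle tests have nonzero weight on any one interval. Then a round takes $O(1+J+\log B)$ calls and $O(\log|\mathcal P|)$ evaluations of $\Gamma$.*

*Proof.* Let $\overline W$ be the total wealth, so that $|\Gamma|\le\overline W$. Condition on $y_t$ and on everything preceding the draw. In each case of the algorithm,
$$\mathbb E[\Gamma(p_t)(y_t-p_t)]\le\overline W/T.$$
In step 2 this holds because the left side equals $\mathbb E[\Gamma(p_t)(p-p_t)]$. The expected final total wealth is therefore at most $N(1+\frac1{2T})^T\le2N$.

By Markov's inequality, with probability $1-\delta$ every final wealth is at most $2N/\delta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, every bettor then satisfies

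$$\sum_{t\text{ active}}(2h_tz_{t,w}-h_t^2)\le\Lambda.\tag{1}$$

For a plain test, the claim is trivial if $n_w\le\Lambda$. Otherwise apply (1) to a stake of the appropriate sign with $\frac12\sqrt{\Lambda/n_w}\le|h|\le\sqrt{\Lambda/n_w}$.

For an oracle test, expanding the regret guarantee against $\eta f$ and using (1) gives
$$2\eta\sum_tz_{t,w}f(x_t)\le\eta^2n_w+r+\Lambda.$$
Take $|\eta|=\sqrt{(r+\Lambda)/n_w}$. If this exceeds one, the claim is again trivial.

To implement step 2, first bisect the ordered list of interval endpoints, maintaining a sign change. This ends at adjacent grid points or at the two ends of one interval. In the second case, continue bisecting within that interval. Only $O(1+\log B)$ intervals are visited. ∎

**Corollary 3.1.** *With $O(\log T)$ calls per round, a forecaster can guarantee with probability $1-\delta$ that $\overline K_1$, $\overline{sK}_1$ and $s\mathcal O$ are all $O\big(T^{-1/3}\sqrt{r+\log(T/\delta)}\big)$.*

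*Proof.* Use the grid of multiples of $1/T$. Split $[0,1]$ into $B=\lceil T^{1/3}\rceil$ equal intervals and take their indicators as oracle tests. Report the midpoint of the interval containing $p_t$. Lemma 3.1 and Cauchy–Schwarz give $\overline{sK}_1\le1/B+\sqrt{B(r+\Lambda)/T}$. Now apply Lemma 2.1. ∎

## 4 Omniprediction with $O(\log\log T)$ Calls

We proceed in three steps.

1. We bound regret using any slope between those associated with two forecasts.
2. We partition the pairs of forecasts into squares, and find a suitable slope with a simple formula on each square.
3. We express that slope as a combination of tests with small coefficients.

We work with log-odds throughout. Let $\sigma(u)=1/(1+e^{-u})$, and always write $p=\sigma(u)$ and $q=\sigma(v)$.

### 4.1 The Slopes of a Convex Loss

Fix $\ell\in\mathcal L$ and write $k(u)=k^\ell(\sigma(u))$. If $\ell(0,\cdot)$ and $\ell(1,\cdot)$ have a common minimizer, then $k(u)$ minimizes both and the learner has no regret. Otherwise, replacing $a$ by $1-a$ if necessary, we may assume that the minimizers of $\ell(0,\cdot)$ lie to the left of those of $\ell(1,\cdot)$.

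**Lemma 4.1.** *The function $k$ is nondecreasing. There is $g:\mathbb R\to(0,2]$ such that:*

1. *For both $y$, $-g(u)(y-\sigma(u))$ is a subgradient of $\ell(y,\cdot)$ at $k(u)$.*
2. *$\alpha=g\cdot(1-\sigma)$ is nonincreasing, $\beta=g\cdot\sigma$ is nondecreasing, and both are at most $1$.*
3. *$\ln\alpha$, $\ln\beta$ and $\ln g$ are 1-Lipschitz.*

**Lemma 4.2.** *If $Z$ lies between $g(u)(y-p)$ and $g(v)(y-q)$, then for every action $a$,*
$$\ell(y,k(v))-\ell(y,a)\le Z\,(a-k(u))+g(v)(y-q)(k(u)-k(v)).$$

*Proof.* Some convex combination of the tangent lines at $k(u)$ and $k(v)$ has slope $-Z$, and it lies below $\ell(y,\cdot)$. At the point $k(u)$ the first tangent is at least as high as the second. The combination therefore has value at least $\ell(y,k(v))-g(v)(y-q)(k(u)-k(v))$ there. Evaluate it at $a$. ∎

### 4.2 Choosing a Slope

Let $m\ge T$ and $U\ge1+\ln T$ be the smallest such powers of two, and let $G=[-U,U)\cap\frac1m\mathbb Z$. The grid $\mathcal P=\sigma(G)$ meets the requirement of Section 3.

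For a power of two $s\in[1/m,U]$, the *cell* of width $s$ and index $i$ is $G\cap[is,(i+1)s)$. Write $\lfloor u\rfloor_s$ for the left endpoint of the cell of width $s$ containing $u$. Every interval of $G$ is a disjoint union of $O(\log T)$ cells.

Let $d_0=1/64$. For $(u,v)\in G^2$, let $s(u,v)$ be the largest width $s\le d_0$ at which the cells of $u$ and $v$ have indices differing by at least $16$. If there is none, let $s(u,v)=1/m$. The product of the two cells of width $s(u,v)$ is a *square*.

The squares partition $G^2$. A square of width $s$ has two properties:

- It is a single point, or $|u-v|\ge15s$ throughout it.
- If $s<d_0$, then $|u-v|\le32s$ throughout it.

Thus a line $\{u\}\times G$ meets $O(1)$ squares of each width below $d_0$, and $O(\log T)$ squares in all. Summing over $u$ and dividing by $m$ gives

$$\sum_{\text{squares}}\text{width}=O(\log^2T).\tag{2}$$

Define $\tilde g(u)=\frac34g(\lfloor u\rfloor_{d_0})$. It is constant on each square.

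**Lemma 4.3.** *There is a function $\psi$ on $G^2$ such that, for both $y$,*
$$Z=\tilde g(u)(y-p)+\psi(u,v)(y-q)$$
*lies between $g(u)(y-p)$ and $g(v)(y-q)$. On each square there are constants $\gamma_1,\gamma_2$ for which*
$$\psi=\gamma_1\frac1q-\gamma_2\frac pq\qquad\text{or}\qquad\psi=\gamma_1\frac1{1-q}-\gamma_2\frac{1-p}{1-q},$$
*and both terms have magnitude at most $10$. Moreover, $|\tilde g(u)+\psi(u,v)-g(u)|\le128\,s(u,v)$.*

*Proof.* On a diagonal point take $\psi=(\beta(u)-\tilde gp)/q=g(u)-\tilde g$. Squares with $v<u$ are symmetric to those with $v>u$, by exchanging the labels, the roles of $\alpha$ and $\beta$, and the signs of the log-odds. So consider a square with $v>u$. We need

$$\hat\alpha:=\tilde g(1-p)+\psi(1-q)\in[\alpha(v),\alpha(u)],\qquad\hat\beta:=\tilde gp+\psi q\in[\beta(u),\beta(v)].\tag{3}$$

Let $\bar u$ be the largest value of $u$ in the square, and let $\Delta<d_0$ be the diameter of its cells. Put
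$$D=1-e^{u-v},\qquad\xi=1-\alpha(v)/\alpha(\bar u).$$
Since $v-u\ge15\Delta$, we have $D\ge10\Delta$. Over the square, $\xi$ varies by at most $\Delta$ and $D$ by at most $2\Delta$. Hence $\xi-D/2$ varies by at most $2\Delta\le D/5$. It follows that either $\xi\le0.7D$ throughout the square, or $\xi\ge0.5D$ throughout it.

By Lemma 4.1, the ratios
$$\lambda=\tilde g(1-p)/\alpha(\bar u),\qquad\lambda'=\tilde gp/\beta(\bar u)$$
lie in $\frac34[e^{-1/32},e^{1/32}]\subset[0.7,0.8]$. Below we repeatedly use $\beta(u)=e^u\alpha(u)$.

*Case (i): $\xi\le0.7D$.* Take $\psi=(\alpha(\bar u)-\tilde g(1-p))/(1-q)$. Then $\hat\alpha=\alpha(\bar u)$ satisfies (3), and
$$\hat\beta=\alpha(\bar u)e^v(1-\lambda D).$$
This is at most $\alpha(\bar u)e^v(1-\xi)=\beta(v)$. Since $\alpha(\bar u)\ge(1-\Delta)\alpha(u)$, it is at least
$$\alpha(u)e^v(1-\Delta-0.8D)\ge\alpha(u)e^v(1-D)=\beta(u).$$

*Case (ii): $\xi\ge0.5D$.* Take $\psi=(\beta(\bar u)-\tilde gp)/q$. Then $\hat\beta=\beta(\bar u)$ satisfies (3), and
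$$\hat\alpha=\beta(\bar u)e^{-u}\big(1-(1-\lambda')D\big).$$
Since $\alpha(\bar u)\le\beta(\bar u)e^{-u}\le e^\Delta\alpha(u)$, we get
$$\alpha(v)=\alpha(\bar u)(1-\xi)\le\hat\alpha\le e^\Delta\alpha(u)(1-0.2D)\le\alpha(u).$$

In both cases $\tilde g+\psi=\hat\alpha+\hat\beta\le2$. The first term of $\psi$ is at most $5\psi\le10$, and the second is smaller in magnitude. Finally, (3) gives $|\hat\alpha+\hat\beta-g(u)|\le2\min(1,|u-v|)\le128\,s(u,v)$. ∎

### 4.3 The Forecaster

> **Algorithm 2.** Run two instances of Algorithm 1 on $\sigma(G)$. In round $t$, the first draws $p_t=\sigma(u_t)$. The second, with $u=u_t$ substituted into its tests, draws $q_t=\sigma(v_t)$. Output $\hat p_t=q_t$.

The oracle tests of the first instance are the indicators of the cells of width $d_0$. The second instance has two families of oracle tests.

- **Square tests.** For each square $R$ of width $s$, fix a base point in it, with forecasts $(p_R,q_R)$. Use $\mathbf 1_R$ and the four functions
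$$\mathbf 1_R\cdot\frac1{3s}\left(\frac{\phi(p,q)}{\phi(p_R,q_R)}-1\right),\qquad\phi\in\Big\{\frac1q,\ \frac pq,\ \frac1{1-q},\ \frac{1-p}{1-q}\Big\}.$$
These lie in $[-1,1]$, because $\ln\phi$ is 1-Lipschitz in each of $u$ and $v$.
- **Strip tests.** Let $d_{j+1}=d_j^2$. For each $j$ with $d_j\ge1/m$ and each cell $I$ of width $d_j$, use $\mathbf 1[u\in I,\ s(u,v)\le d_j]$.

Each instance has a plain test $w\cdot\mathbf 1[u\in I]$ for each of its oracle tests $w$ and each cell $I$. The second also has a plain test $\mathbf 1[u\in I,v\in I']$ for each pair of cells. No test depends on the loss.

**Lemma 4.4.** *The functions $\tilde g$ and $\psi$ are linear combinations of the oracle tests of the first and second instance, respectively, with coefficients satisfying $\sum_wc_w^2=O(\log^2T)$.*

*Proof.* For $\tilde g$ there are $O(\log T)$ bounded coefficients.

For $\psi$, let $g_j(u)=g(\lfloor u\rfloor_{d_j})$ and $g_{-1}=\tilde g$. Give each strip test at level $j$ the value of $g_j-g_{j-1}$ on its cell as its coefficient. As $g$ is 2-Lipschitz and bounded, this is $O(\sqrt{d_j})$. Each of the $O(\log\log T)$ levels has $2U/d_j$ cells, and so contributes $O(\log T)$ to $\sum c_w^2$.

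Consider a square $R$ of width $s$, and let $j$ be the largest index with $d_j\ge s$. Then $d_j\le\sqrt s$, and on $R$ the strip tests sum to the constant $g_j-\tilde g$. By Lemma 4.3, the remainder $\psi-(g_j-\tilde g)$ is $O(\sqrt s)$ at the base point. Use this value as the coefficient of $\mathbf 1_R$.

Each of the two terms of $\psi$ differs from its base value by a multiple of a square test, with coefficient at most $30s$ in magnitude. So $R$ contributes $O(s)$, and (2) finishes the proof. ∎

**Theorem 4.1.** *Algorithm 2 makes $O(\log\log T)$ oracle calls and $\mathrm{polylog}(T)$ arithmetic operations per round. For any oracle with regret $r$ and any adaptive adversary, with probability at least $1-\delta$,*
$$\mathcal O=O\left(\log^2T\,\sqrt{\frac{r+\log(T/\delta)}T}\right).$$

*Proof.* Apply Lemma 3.1 to each instance with failure probability $\delta/2$. In the first instance, the cells of width $d_0$ give $O(\log T)$ intervals. In the second, the squares meeting $\{u_t\}\times G$ give $O(\log T)$ intervals, and there is one exceptional strip test per level. This bounds the number of calls.

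Only $\mathrm{polylog}(T)$ bettors have nonzero weight at any point, so creating bettors on first use gives the running time. There are $\mathrm{poly}(T)$ bettors in all, so $\Lambda=O(\log(T/\delta))$.

Assume the conclusions of Lemma 3.1, and fix any $\ell$ and $f$. By Lemmas 4.2–4.4, with $Z_t=\sum_wc_wz_{t,w}$, the cumulative regret is at most

$$\sum_tZ_tf(x_t)-\sum_tZ_tk(u_t)+\sum_tg(v_t)\big(k(u_t)-k(v_t)\big)(y_t-q_t).\tag{4}$$

At most $O(\log\log T)$ oracle tests are active per round. Cauchy–Schwarz therefore gives
$$C:=\sum_w|c_w|\sqrt{n_w}=O\big(\log T\sqrt{T\log\log T}\big).$$
The first sum in (4) is at most $C\sqrt{r+\Lambda}$.

A monotone function with values in $[0,1]$ is an average of indicators of intervals, and each interval is a disjoint union of $O(\log T)$ cells. The plain tests and Cauchy–Schwarz give $|\sum_tz_{t,w}k(u_t)|=O(\sqrt{\Lambda n_w\log T})$. So the second sum is $O(C\sqrt{\Lambda\log T})$.

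Since $g=\alpha+\beta$, the weight in the third sum consists of four products of two monotone functions with values in $[0,1]$. Each product is an average of indicators of rectangles. Each rectangle is a disjoint union of $O(\log^2T)$ products of cells. So the third sum is $O(\log T\sqrt{\Lambda T})$. Add the three bounds and divide by $T$. ∎

## 5 Tightness of Our Results: A Separation Between Omniprediction and Multicalibration

We first reduce both lower bounds to statements about a single round. We then build the two hard instances by induction on the number of calls.

### 5.1 Unbiased Answers

A *state* is a pair $(y,F)\in\{0,1\}\times\mathbb R^n$, where the *features* $F$ list the values of the benchmark functions. A *population* is a finitely supported measure on states, not necessarily normalized.

A *$Q$-call strategy* describes a forecaster during one round. Using a private random seed, it adaptively calls distinct copies $c_1,\dots,c_Q$ and outputs $\hat p$. It then sees $y$ and chooses labels. Let $e_j=z_j-h_j$ if call $j$ is labelled, and $e_j=0$ otherwise.

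A *responder* is a randomized procedure that answers these calls with values in $H=\frac1T\mathbb Z\cap[-1,1]$ and produces a state. It knows the strategy, but sees neither the seed nor $\hat p$. It carries a total mass, and $\int X$ denotes that mass times the expectation of $X$. We add responders by running one of them with probability proportional to its mass.

A responder is a *policy for $\mu$* if it draws its state from $\mu$ before the first call. The sum of policies for $\mu$ and $\mu'$ is a policy for $\mu+\mu'$.

**Definition 5.1.** A responder is *unbiased* if, for every position $j$ and copy $c$,

$$\int\mathbf 1[c_j=c]\,e_j=0,\qquad\int\mathbf 1[c_j=c]\,e_jF=0,\qquad\int\mathbf 1[c_j=c]\Big(e_jh_j+\frac2T\Big)\ge0.\tag{5}$$

These conditions are preserved by sums and by affine changes of $F$. It suffices to establish them conditional on each value of $c_1$.

**Lemma 5.1.** *Let $\mu$ be a population of mass one with features in $[0,1]^n$, and let $\mathrm{score}(\hat p,y,F)\in[-1,1]$. Suppose every $Q$-call strategy has an unbiased policy for $\mu$ with expected score at least $\gamma$.*

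*Then for every $Q$-call forecaster there are a fixed sequence of states $(y_t,F_t)$ and an oracle under which the expected average score is at least $\gamma-2/T$. Here $x_t=t$, the class is generated by $f_i(t)=F_{t,i}$, and the oracle always has regret $O(\log(nQT))$.*

For the next two lemmas, condition on the first call. A responder is *centered* if it satisfies all of (5), except that its *defect* $V=\int e_1F$ may be nonzero.

**Lemma 5.2** (Centering). *Suppose that for each $h\in H$ we have an unbiased responder for the strategy that remains after the answer $h_1=h$, all of the same mass. Some distribution over $h_1$, followed by the corresponding responder, is centered. Its defect vanishes in every coordinate on which $F$ is constant.*

*Proof.* Let $E(h)$ be the value of $\int e_1$ when $h_1=h$. Labels lie in $[-1,1]$, so $E(-1)\ge0\ge E(1)$. Hence a mixture of two neighbors $h,h'\in H$ has $\int e_1=0$. Then $\int e_1h_1=\int e_1(h_1-h)$, and this integrand is at least $-2/T$. The conditions at later calls are preserved by mixing. The last claim follows from $\int e_1=0$. ∎

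If all the given responders are policies for $\mu$, so is the result. By induction, a population with constant $F$ has an unbiased policy whose answers are independent of $y$. Summing over point masses, every population has an unbiased policy, although that policy may reveal the state.

**Lemma 5.3** (Cancellation). *Let $\mathcal R,\mathcal R'$ be centered responders whose defects satisfy $\|V\|_\infty\le\|V'\|_\infty$. There is a matrix $A$ with $\|Ax\|_\infty\le\|x\|_\infty$, whose row $i$ vanishes whenever $V_i=0$, with the following property.*

*For $\rho>0$ and a vector $o$, form a* decoy *from $\mathcal R'$ by multiplying its mass by $\rho$ and replacing its features $F'$ by a random vector, drawn from $F'$ alone, with conditional mean $o+AF'/\rho$. Then the sum of $\mathcal R$ and the decoy is unbiased.*

*Proof.* If $V'=0$, take $A=0$. Otherwise let $i$ maximize $|V_i'|$ and set $Ax=-Vx_i/V'_i$. In both cases $AV'=-V$. For $e=\mathbf 1[c_j=c]\,e_j$,
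$$\int_{\text{decoy}}eF=\rho\,o\int_{\mathcal R'}e+A\int_{\mathcal R'}eF'.$$
This is $-V$ at the first call and $0$ at later calls. The other two conditions in (5) do not involve the features. ∎

If $\mathcal R'$ is a policy, then so is the decoy, since the replacement can be drawn at the outset.

### 5.2 A Lower Bound for Omniprediction

Let $M_0=2^{Q+3}$ and $M_{j+1}=M_j^8$. For positive numbers $\lambda=(\lambda_0,\lambda_1)$, write $\lambda\mu$ for the population obtained by multiplying the mass of each state by $\lambda_y$.

**Lemma 5.4.** *For each $0\le j\le Q$ there are a population $\mu$ with $n=2^j$ features, and weighted hinge losses*
$$\ell_i(y,a)=w_{i,y}\,\big(1-(2y-1)a\big)_+,\qquad w_{i,y}>0,\quad i\in[n],$$
*such that:*

1. *The total mass, all $|F_i|$ and all weights are at most $M_j$.*
2. *$\sum_i\int\ell_i(y,F_i)\,d\mu\le(2^j-1)2^{-Q}$.*
3. *For every $\lambda$ and every $j$-call strategy, there is an unbiased policy for $\lambda\mu$ with $\sum_i\int\ell_i(y,a_i(\hat p))/\lambda_y\ge2$ for all functions $a_1,\dots,a_n$.*

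*Proof.* For $j=0$, put unit mass on $(1,1)$ and on $(0,-1)$, and use unit weights. With no calls, $\hat p$ is independent of $y$. Item 3 follows from $(1-a)_++(1+a)_+\ge2$.

Given the construction for $j$, let $M=M_j$ and $\rho=M^{-6}$. Note that $2n\le2^n\le M$. The new instance has two blocks of $n$ features, indexed by $b\in\{0,1\}$. Block $b$ uses the old losses, with each $w_{i,1-b}$ multiplied by $M^7$. The new population is $\mu_0+\mu_1+\nu_0+\nu_1$, defined as follows.

- The population $\mu_b$ is a copy of $\mu$ with its features in block $b$, and with the mass of every state with $y\ne b$ divided by $M^7$. Every feature of the other block equals $2b-1$. Write $\mu_b(y)$ for its mass on label $y$.
- On the *reservoir* $\nu_b$, block $b$ is zero. The other block ranges over the $2^n$ corners of the box $(2b-1)\cdot[1,\,1+2M/\rho]^n$. Each corner, paired with label $y$, has mass $\rho\,\mu_b(y)$.

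*Item 1.* The mass is at most $4M$, the features are at most $1+2M^7$ in magnitude, and the weights are at most $M^8$.

*Item 2.* Consider a feature of block $b$. On $\mu_b$ its loss is unchanged. On $\nu_b$ its loss is at most $2^n\rho M^2\le M^{-3}$.

On $\mu_{1-b}$ and $\nu_{1-b}$ it incurs loss only when $y=b$, where its weight is at most $M$. Those states have mass at most $M^{-6}$ and $\rho M^{-5}$, respectively. They contribute at most
$$2M^{-5}+\rho M^{-4}(2+2M/\rho)\le5M^{-3}.$$
The new total is thus at most twice the old total plus $2n\cdot6M^{-3}\le2^{-Q}$.

*Item 3.* Fix $\lambda$ and a strategy, and condition on its first call. Apart from constant features, $\lambda\mu_b$ is a reweighting of $\mu$ by label. The induction hypothesis and Lemma 5.2 give a centered policy for $\lambda\mu_b$. Its defect $V_b$ is supported on block $b$, and under it the losses of block $b$ already contribute at least $2$.

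Choose $b$ with $\|V_{1-b}\|_\infty\le\|V_b\|_\infty$. Keep the policy for $\lambda\mu_{1-b}$, and turn the policy for $\lambda\mu_b$ into a decoy using Lemma 5.3. Take $o$ to be zero on block $b$ and $(2b-1)(1+M/\rho)$ on the other block.

Since $\|F'\|_\infty\le M$, the vector $o+AF'/\rho$ lies in the convex hull of the feature vectors of $\nu_b$. Round it to one of them at random, preserving its mean. The decoy has mass $\rho\lambda_y\mu_b(y)$ on label $y$, so its population is dominated by $\lambda\nu_b$.

The kept policy and the decoy are together unbiased. Use any unbiased policy on the rest of the population, which includes all of $\lambda\mu_b$. Losses are nonnegative, so the sum remains at least $2$. For every first call we have built a policy for the same population, so the state can be drawn before that call. ∎

**Theorem 5.1.** *For every $Q\ge1$ and every $Q$-call forecaster, there are a class of $O(2^Q)$ functions, a fixed data sequence and an oracle with regret $O(Q+\log T)$ such that*
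$$\mathbb E[\mathcal O]\ge2^{-4(Q+3)8^Q}-\frac2T.$$

*Proof.* Use Lemma 5.4 with $j=Q$ and $M=M_Q$, and normalize $\mu$. The rescaled features $\bar F_i=(1+F_i/M)/2$ lie in $[0,1]$. The losses $\bar\ell_i(y,a)=\ell_i(y,M(2a-1))/(2M^2)$ belong to $\mathcal L$. Take the score
$$\frac1n\sum_i\Big[\bar\ell_i\big(y,k^{\bar\ell_i}(\hat p)\big)-\bar\ell_i(y,\bar F_i)\Big].$$
By Lemma 5.4, its expectation is at least $(2-1)/(2nM^3)\ge M^{-4}$. Its average over time is at most $\mathcal O$. Apply Lemma 5.1. ∎

In particular, $Q\le\frac14\log_2\log_2T$ calls force regret at least $T^{-o(1)}$, even when $r=O(\log T)$.

### 5.3 A Lower Bound for Multicalibration

The reservoirs above are too costly for a bound of $2^{-O(Q)}$. We instead let the responder choose its state last. We keep enough moments fixed that the state could equally well have been drawn first.

Let $N=3^Q$ and $C_i=[\frac{i-1}N,\frac iN]$. For each $p$, fix an index $i(p)$ with $p\in C_{i(p)}$. For a multiple $v$ of $1/N$, let $\mathrm{sg}_i(v)=1$ if $i/N\le v$, and $-1$ otherwise. An *interval of height $j$* is an interval of length $3^j/N$ in the middle-thirds construction of the Cantor set.

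Our responders have mass one. After the last answer they produce a multiple $v$ of $1/N$, features $\Phi\in\mathbb R^N$, and a fresh label $y\sim\mathrm{Ber}(v)$. We call $(v,\Phi,v\Phi)$ the *moments*. A responder is *steady* if the conditional expectation of its moments, given its history, never changes when we also condition on which copy is called next.

**Lemma 5.5.** *For every interval $J$ of height $j$ and every $j$-call strategy, there is an unbiased steady responder such that:*

1. *$v\in J$ and $0\le\mathrm{sg}_i(v)\Phi_i\le6^j$ for all $i$. If $C_i\not\subseteq J$, then $\Phi_i$ is the constant $\mathrm{sg}_i(v)$.*
2. *The expected moments depend only on $J$.*
3. *$\mathbb E[\Phi_{i(\hat p)}(v-\hat p)]\ge4^{-j}/(2N)$.*

*Proof.* For $j=0$, let $v$ be a uniformly random endpoint of $J$ and let $\Phi_i=\mathrm{sg}_i(v)$. Item 3 reads $\mathbb E|v-\hat p|\ge1/(2N)$, which holds because $v$ is independent of $\hat p$.

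Now let $J=[v_0,v_1]$ have height $j+1$, put $B=6^j$, and condition on the first call. Induction and Lemma 5.2 give centered responders for the two outer thirds of $J$. Each defect is supported on the indices $i$ with $C_i$ inside that third.

Keep the responder with the smaller defect. Turn the other into a decoy with $\rho=1$ and features exactly $o+A\Phi'$, where
$$o_i=\begin{cases}B\,\mathrm{sg}_i(v)&\text{if $C_i$ lies in the kept third,}\\0&\text{for the other }C_i\subseteq J,\\\mathrm{sg}_i(v)&\text{if }C_i\not\subseteq J.\end{cases}$$
These signs are constant as $v$ ranges over the decoy's third. The decoy satisfies $0\le\mathrm{sg}_i(v)\Phi_i\le2B$, and the sum of the two responders is unbiased.

Add two more unbiased responders of mass one, with $v=v_0$ and $v=v_1$ and constant features $\Phi^0$ and $\Phi^1$. For $C_i\not\subseteq J$, these features are as in item 1. For $C_i\subseteq J$, put $\theta=(v-v_0)/(v_1-v_0)$ and
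$$\Phi_i^1=3B-\int\theta\,\Phi_i,\qquad\Phi_i^0=-3B-\int(1-\theta)\Phi_i,$$
where the integrals are over the first two responders. Each integral has magnitude at most $3B$, so item 1 holds.

Our responder is the average of the four. Whatever the first call was, it has
$$\mathbb E[\theta\,\Phi_i]=3B/4,\qquad\mathbb E[(1-\theta)\Phi_i]=-3B/4\qquad(C_i\subseteq J).$$
Also, $\mathbb E v$ is fixed by induction, and the remaining features are constant. This proves item 2 and steadiness at the first call. Steadiness at later calls is inherited, since the moments of the decoy are affine functions of the original moments.

By item 1, the integrand in item 3 is nonnegative. The kept responder is run with probability $1/4$, which gives item 3. ∎

**Theorem 5.2.** *For every $Q\ge1$ and every $Q$-call forecaster, there are a class of $O(3^Q)$ Boolean functions, a fixed data sequence and an oracle with regret $O(Q+\log T)$ such that*
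$$\mathbb E[s\mathcal O]\ge\mathbb E[\overline{sK}_1]\ge\mathbb E[\overline K_1]\ge\frac14\,648^{-Q}-\frac1T.$$

*Proof.* Take the responder of Lemma 5.5 for $J=[0,1]$. Given $(v,\Phi)$, and independently of $y$, choose a group $(i,\pm)$ with probability $(1\pm6^{-Q}\Phi_i)/(2N)$. Replace $\Phi$ by the indicator vector $F\in\{0,1\}^{2N}$ of that group. The conditional mean of $F$ is affine in $\Phi$, so the responder remains unbiased.

We next turn it into a policy. Let $\omega_j$ be its random choices at call $j$, including its answer, and let $\tau_j=(c_1,\omega_1,\dots,c_j,\omega_j)$. Let $\pi(\zeta\mid\tau_j)$ be the conditional probability that the final state $(y,F)$ equals $\zeta$.

This probability is an affine function of the conditional expected moments. By item 2, $\mu=\pi(\cdot\mid\tau_0)$ does not depend on the strategy. By steadiness, the numbers
$$\Pr[\omega_j\mid\tau_{j-1},c_j]\cdot\frac{\pi(\zeta\mid\tau_j)}{\pi(\zeta\mid\tau_{j-1})}$$
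sum to one over $\omega_j$. The policy draws $\zeta\sim\mu$ first, and then chooses each $\omega_j$ with these probabilities. For every seed the ratios telescope, so the joint law of the seed, the answers and the state is unchanged.

Take the score $(F_{i(\hat p),+}-F_{i(\hat p),-})(y-\hat p)$. Its expectation is
$$\frac{\mathbb E[\Phi_{i(\hat p)}(v-\hat p)]}{N6^Q}\ge\frac1{2N^2\,24^Q}.$$
In its average over time, each of the $2N$ groups contributes a sum over a union of level sets. That average is therefore at most $2N\overline K_1$. Apply Lemmas 5.1 and 2.1, using $N^3\,24^Q=648^Q$. ∎

Thus any rate $T^{-\Omega(1)}$ for these three notions requires $\Omega(\log T)$ calls per round.

## 6 Discussion and Conclusion

We have determined, up to constant factors, how many regression oracle calls per round are needed for polynomial rates: $\log\log T$ for omniprediction, and $\log T$ for multicalibration and swap omniprediction. In both cases, the optimal rate costs only a constant factor more calls than any fixed polynomial rate.

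Two features of the lower bounds leave room for further work. First, they concern the largest number of calls in a round. The hard examples in Theorem 5.1 are rare, and we do not know whether a constant number of calls on average suffices for omniprediction. Second, the copies of our oracle coordinate their answers. We do not know whether a reduction can do better by assuming that the copies run in isolation.

## A Missing Details from Sections 2, 4 and 5

In the first two proofs, extend each $\ell(y,\cdot)$ to $\mathbb R$ with slope $-1$ to the left of $0$ and slope $1$ to the right of $1$. This preserves convexity, the Lipschitz constant and the optimal actions.

**Proof of Lemma 2.1.** The first inequality is immediate.

For the second, follow [GJRR24] and use the linear loss $a(p+\eta-y)/(1+|\eta|)$ on $S(p)$. If $\eta>0$, the learner plays $0$, and we compare with $f$. If $\eta<0$, it plays $1$, and we compare with $1-f$. As $\eta\to0$, these two regrets tend to $\pm\sum_{t\in S(p)}f(x_t)(y_t-p)$.

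For the third, optimality of $k^\ell(p)$ gives subgradients $s_0,s_1\in[-1,1]$ with $(1-p)s_0+ps_1=0$. Equivalently, $s_y=(s_1-s_0)(y-p)$. The regret on $S(p)$ is therefore at most
$$2\Big|\sum_{t\in S(p)}(y_t-p)\big(f(x_t)-k^\ell(p)\big)\Big|.$$
Both $f$ and the constant $1$ belong to $\mathcal F$, so summing over $p$ proves the claim. ∎

**Proof of Lemma 4.1.** Optimality of $k(u)$ gives subgradients $-\alpha$ of $\ell(1,\cdot)$ and $\beta$ of $\ell(0,\cdot)$ with $\beta=e^u\alpha$. If $\alpha,\beta\le0$, then $\ell(1,\cdot)$ has a minimizer at or to the left of $k(u)$, and $\ell(0,\cdot)$ has one at or to its right. This contradicts our choice of orientation. Hence $\alpha,\beta\in(0,1]$. Choose the smallest such pair and set $g=\alpha+\beta$.

Let $\alpha_-$ and $\beta_-$ be the least nonnegative elements of $-\partial\ell(1,k(u))$ and $\partial\ell(0,k(u))$. Our choice is
$$\alpha=\max(\alpha_-,e^{-u}\beta_-),\qquad\beta=\max(e^u\alpha_-,\beta_-).$$
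These have the required monotonicity among values of $u$ that share an action.

If $k(u)<k(u')$, monotonicity of subgradients gives $\alpha(u)\ge\alpha(u')$ and $\beta(u)\le\beta(u')$, and therefore $u<u'$. This proves all the monotonicity claims.

Finally, the nondecreasing functions $\ln\beta$ and $-\ln\alpha$ sum to $u$, so each is 1-Lipschitz. The same follows for $\ln(\alpha+\beta)$. ∎

**Proof of Lemma 5.1.** By adding discarded calls, assume that the forecaster makes exactly $Q$ calls per round. Number the copies in order of first use, so that there are at most $QT$. Draw the states independently from $\mu$, and let $\mathcal F$ consist of $0$, $1$ and all $f_i$ and $1-f_i$.

Before round $t$, condition on all earlier states, calls, answers and labels. The forecaster's randomness is still independent of $(y_t,F_t)$, and its conditional law defines a $Q$-call strategy. The oracle answers by the corresponding policy, given the state $(y_t,F_t)$. Every round then has expected score at least $\gamma$.

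Fix a copy and a comparator $\varphi=\eta f+\kappa$ with $\eta,\kappa\in H$. If the copy is labelled in round $t$, let $X_t$ be its regret in that round, and let
$$Y_t=(z_t-h_t)(\varphi(x_t)-h_t).$$
Otherwise let $X_t=Y_t=0$. Then $|Y_t|\le6$, and (5) gives $\mathbb E[Y_t\mid\text{past}]\le2/T$. On labelled rounds,
$$X_t=2Y_t-(\varphi(x_t)-h_t)^2\le2Y_t-Y_t^2/4.$$
Using $x-x^2\le\ln(1+x)$ with $x=Y_t/12$, we get $e^{X_t/24}\le1+Y_t/12$. Hence
$$\Big(1+\frac1{6T}\Big)^{-t}\exp\Big(\frac1{24}\sum_{t'\le t}X_{t'}\Big)$$
is a nonnegative supermartingale. Apply Ville's maximal inequality and a union bound over copies and comparators. With probability at least $1-1/T$, no such regret ever exceeds a threshold $r_0=O(\log(nQT))$.

To make the guarantee hold always, modify the oracle as follows. If the threshold is exceeded, or a transcript of probability zero occurs, it switches every copy to a fresh run of exponential weights over these comparators, clipped to $[-1,1]$. For squared loss on $[-1,1]$, that algorithm has regret at most $8$ times the logarithm of the number of comparators [CL06, Section 3.3]. Passing from $\eta,\kappa\in H$ to $\eta,\kappa\in[-1,1]$ costs $O(1)$ in total. So the regret is always $O(\log(nQT))$.

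The modification changes the expected average score by at most $2/T$. By averaging, some fixed sequence of states has expected average score at least $\gamma-2/T$. ∎
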